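# Extended Fiducial Inference in Growing Dimensions: Sharp Limits for Logistic Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended fiducial inference (EFI) quantifies the uncertainty of $p$ parameters by imputing the random errors of $n$ observations and passing them through an inverse function. Liang, Kim and Sun conjectured that $p/n\to0$ suffices for its validity, in place of the classical condition $p^2/n\to0$. We disprove the conjecture and determine what holds instead for logistic regression with standard Gaussian covariates and a fixed positive signal strength. When $p\to\infty$ and $p/n\to0$, we find the limiting coverage of the EFI interval for every linear contrast and every inverse function. Inference for a coefficient $\theta_j^*$ is asymptotically valid if and only if $\theta_j^*p/\sqrt n\to0$, and coverage tends to zero if this quantity diverges in absolute value. At most $O(p^2/n)$ coefficients lose coverage, and this order is attained. We prove two further lower bounds in the same model. First, no data-dependent distribution is valid for all smooth functionals unless $p^2/n\to0$, so EFI has the optimal range for this task. Second, validity for a null coefficient under every inverse function cannot be extended from $p=o(n)$ to $p\le\kappa n$ for any $\kappa>0$.

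## 1 Introduction

Many statistical models have too many parameters for fixed-dimensional asymptotics to be a reliable guide. The usual normal approximations for maximum likelihood and Bayesian inference are known to hold when $p^2/n\to0$ [2, 3]. It is natural to ask whether a method that uses no normal approximation can go further.

The extended fiducial inference (EFI) of Liang, Kim and Sun [1] is such a method. It produces one distribution on the parameter space, and the interval for any functional is read from its quantiles. In the remark that closes their Section 7, the authors conjecture that $p/n\to0$ is enough for valid inference. Kim and Liang [4] later argued for valid uncertainty quantification with $p=O(n^\zeta)$ for any $\zeta<1$, on the basis of a consistency theorem for the learned inverse function.

We examine the conjecture for logistic regression, the main discrete example of [1], taking validity to mean correct asymptotic coverage. The covariates are standard Gaussian, and the norm of the true parameter is a positive constant. We grant EFI an exact inverse function and exact sampling, so the failures found here cannot be blamed on computation. There are three contributions.

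- *The exact coverage of EFI.* When $p\to\infty$ and $p/n\to0$, the fiducial distribution of a contrast is displaced by an explicit multiple of $p/n$ times its true value. A coefficient of constant size is therefore covered correctly if and only if $p^2/n\to0$. The conjectured range is correct for null coefficients, and for all but $O(p^2/n)$ of the $p$ coefficients (Theorem 3.2 and Corollary 3.1).

- *The role of the inverse function.* It is suggested in [1, Remark 1] that the inverse function can be adjusted to obtain properties such as unbiasedness. We show that when $p\to\infty$ and $p/n\to0$, no choice changes the limiting coverage of a contrast, not even a choice that uses the true parameter. This insensitivity fails along some sequence $p\le\kappa n$, for every $\kappa>0$ (Theorems 3.1, 3.2 and 4.2).

- *A barrier for automated inference.* In the same regime, no method that reports a single distribution is valid for all smooth functionals unless $p^2/n\to0$. EFI attains this range (Theorem 4.1).

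Section 2 describes the model and earlier work. Section 3 derives the limit of the fiducial distribution. Section 4 gives the two further lower bounds, and Section 5 concludes. The longer proofs are in the supplement.

## 2 Three Approaches to Logistic Regression

Let $F(z)=1/(1+e^{-z})$ and $f=F'=F(1-F)$. The data-generating equations are
$$
y_i=1\{z_i\le x_i^T\theta^*\},\qquad i=1,\dots,n, \tag{1}
$$
where the $z_i$ are i.i.d. with distribution function $F$ and independent of the covariates. Write $a_i=(2y_i-1)x_i$. The log-likelihood is $\ell(\theta)=\sum_i\log F(a_i^T\theta)$.

**Assumption 1.** (i) The $x_i$ are i.i.d. $N(0,I_p)$. (ii) $\|\theta^*\|=\gamma$ for a fixed $\gamma>0$. (iii) $p\to\infty$ and $p/n\to0$.

Parameters, contrasts and functionals may depend on $n$ but are not random. Let $N$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$, and put
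$$
u=\frac{\theta^*}{\gamma},\qquad m_0=\mathbb Ef(\gamma N),\qquad m_2=\mathbb EN^2f(\gamma N),\qquad B=\frac1{2\gamma^2}\Big(\frac1{m_2}-\frac1{m_0}\Big).
$$
Since $f(\gamma N)$ is strictly decreasing in $N^2$, we have $m_2<m_0$ and $B>0$. The Fisher information is $\mathcal I=m_0(I_p-uu^T)+m_2uu^T$. For a unit vector $v$, define
$$
\sigma_v^2=v^T\mathcal I^{-1}v,\qquad \xi_n=\frac{v^T\mathcal I^{-1}\nabla\ell(\theta^*)}{\sigma_v\sqrt n},\qquad \Delta_n=\frac{B\,v^T\theta^*}{\sigma_v}\cdot\frac p{\sqrt n}. \tag{2}
$$
By Lyapunov's theorem, $\xi_n$ is asymptotically standard normal.

**Frequentist Methods.** The maximum likelihood estimator (MLE) overestimates the size of $\theta^*$. Its bias of order $p/n$ is classical [5], and its limit for $p$ proportional to $n$ was found in [6, 7]. Under Assumption 1, its bias for $v^T\theta^*$ is $\Delta_n$ standard errors to first order (see Remark 1).

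**Bayesian Methods.** The posterior satisfies the Bernstein–von Mises theorem when $p^2/n\to0$ [3]. Under Assumption 1, the flat-prior posterior is displaced by $2\Delta_n$ standard errors to first order (see Remark 1).

**Extended Fiducial Inference.** For imputed errors $z\in\mathbb R^n$, put $\zeta_i=(2y_i-1)z_i$. Up to ties, the solutions of (1) form the polyhedron
$$
Q(z)=\{\theta\in\mathbb R^p: a_i^T\theta\ge\zeta_i,\ i=1,\dots,n\}.
$$
The solution is not unique, so by an *inverse function* we mean any measurable function $G$ of the data and $z$ such that $G\in Q(z)$ whenever $Q(z)\neq\emptyset$.

The logistic energy of [1] is $\sum_i(\zeta_i-a_i^TG)_+$. For every inverse function, its zero set is $\mathcal Z_n=\{z:Q(z)\ne\emptyset\}$. Let $\Pi_n$ be the product logistic law. As in [1, Theorem 3.1], the fiducial law of the errors is
$$
P_n^*=\Pi_n(\,\cdot\mid\mathcal Z_n).
$$
The extended fiducial distribution (EFD) of $\theta$ is the law of $G$ under $P_n^*$. We write $E^*$ for expectation under $P^*_n$. The symbols $\mathbb P$, $\mathbb E$, $o_P$ and $O_P$ refer to the joint law of the data and $z\sim P_n^*$.

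**Definition 2.1.** A data-dependent distribution $\mu_n$ on $\mathbb R^p$ is *valid* for a functional $b$ if $\mu_n\{\theta:b(\theta)\le b(\theta^*)\}$ converges in law to the uniform distribution on $(0,1)$.

The interval of level $1-\alpha$ for $b(\theta^*)$ runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $b$ under $\mu_n$.

**Related Works.**

*Fiducial polytopes.* Conditioning on a nonempty random polytope goes back to Dempster [8]. In fixed dimension, Hannig [9] and Liu and Hannig [10] studied fiducial polytopes through the densities of their vertices and proved asymptotic validity. Lemma 3.1 below is a computation of the same kind. The Bernstein–von Mises theorem of Borgert and Hannig [11] also has fixed dimension. We know of no earlier coverage result for the logistic fiducial polytope with growing $p$.

*Limits of distribution estimators.* Stein [12] showed that the fiducial distribution of many normal means can be badly calibrated for their squared length. The false confidence theorem [13] gives a general obstruction for unrestricted sets. Theorem 4.1(b) builds on Stein's example. It covers every distribution estimator, uses only smooth functionals, and locates the critical dimension.

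## 3 The Extended Fiducial Distribution in Growing Dimensions

### 3.1 A Mixture Representation

Let $\mathcal O_n$ be the event that the data are not separable, meaning that no $d\neq0$ has $a_i^Td\ge0$ for all $i$. On this event every $Q(z)$ is compact. For $S\subset\{1,\dots,n\}$, let $A_S$ have rows $a_i^T$, $i\in S$, and define
$$
\ell_S(\theta)=\ell(\theta)+\sum_{i\in S}\log\{1-F(a_i^T\theta)\}.
$$
This is the log-likelihood after each observation in $S$ has been entered a second time with the opposite response.

**Lemma 3.1.** *Let the covariates be Gaussian and fix $c\ne0$. Almost surely on $\mathcal O_n$, the function $c^T\theta$ has a unique minimizer $T_c$ over $Q(z)$, and the set $S_c$ of constraints active at $T_c$ has $p$ elements. For $|S|=p$,*
$$
P_n^*(S_c=S,\ T_c\in d\theta)=\frac{1\{c\in\operatorname{cone}(a_i:i\in S)\}\,|\det A_S|}{\Pi_n(\mathcal Z_n)}\,e^{\ell_S(\theta)}\,d\theta. \tag{3}
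$$

**Proof.** Almost surely, any $p$ of the vectors $c,a_1,\dots,a_n$ are linearly independent, and no $p+1$ constraint hyperplanes meet. A feasible vertex $\theta=A_S^{-1}\zeta_S$ is optimal if and only if $c=\sum_{i\in S}\lambda_ia_i$ with all $\lambda_i\geq0$. By general position the $\lambda_i$ are then positive, which gives uniqueness.

Under $\Pi_n$ the $\zeta_i$ are i.i.d. logistic. So $A_S^{-1}\zeta_S$ has density $|\det A_S|\prod_{i\in S}f(a_i^T\theta)$, and the other constraints hold at $\theta$ with probability $\prod_{i\notin S}F(a_i^T\theta)$. Now use $f=F(1-F)$. ∎

A fiducial vertex is thus a draw from a flat-prior posterior with $p$ added observations. The main difficulty is to determine which observations are added.

### 3.2 The Effect of the Inverse Function

Let $w(v)=\sup_{\theta,\theta'\in Q(z)}v^T(\theta-\theta')$. Two inverse functions differ by at most $w(v)$ in direction $v$.

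**Theorem 3.1.** *Under Assumption 1, $\operatorname{diam}Q(z)=O_P(p/n)$, and $w(v)=O_P(\sqrt p/n)$ for every sequence of unit vectors $v\perp\theta^*$.*

**Proof.** We use an exchangeability argument familiar from randomized linear programming [14]. By Lemma 3.1 and Lemma S3(a, b), $\mathbb P(\mathcal O_n)\to1$ and $\|T_u\|=O_P(1)$. On $\mathcal O_n$, define
$$
\psi(a)=F\big(\max_{\theta\in Q}a^T\theta\big)-F(a^TT_u)\ge0 .
$$
Add an independent observation $a_{n+1}$. If $a_{n+1}^TT_u<\zeta_{n+1}\le\max_Qa_{n+1}^T\theta$, the new constraint removes $T_u$ and leaves the polytope nonempty. It must then be active at the new minimizer. Since $\Pi_{n+1}(\mathcal Z_{n+1})\le\Pi_n(\mathcal Z_n)$,
$$
P_{n+1}^*(n+1\in S_u)\ge E^*\psi(a_{n+1}).
$$
Exactly $p$ of the $n+1$ exchangeable constraints are active, and $\mathcal O_n\subset\mathcal O_{n+1}$. Hence $\mathbb E[1_{\mathcal O_n}\psi(a_{n+1})]\le p/(n+1)$.

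Let $x\sim N(0,I_p)$ be independent of $Q$. The law of $a_{n+1}$ has density $2F(x^T\theta^*)$ relative to that of $x$. By symmetry,
$$
\mathbb E\big[1_{\mathcal O_n}F(-|x^T\theta^*|)\{\psi(x)+\psi(-x)\}\big]\le p/n .
$$
Moreover,
$$
\psi(x)+\psi(-x)=F\big(\max_Qx^T\theta\big)-F\big(\min_Qx^T\theta\big)\ge\min\{w(x),1\}\,f(|x^TT_u|+1).
$$
Both $x^T\theta^*$ and $x^TT_u$ are $O_P(1)$, so $w(x)=O_P(p/n)$.

Given $Q$, the variable $w(x)$ is at least $\operatorname{diam}Q$ times the absolute value of a standard normal variable. This proves the first claim.

Write $x=x_\perp+Nu$ with $x_\perp\perp u$. Since $w$ is a seminorm, $2w(x_\perp)\le w(x_\perp+Nu)+w(x_\perp-Nu)=O_P(p/n)$. The law of $Q$ is invariant under orthogonal maps fixing $u$. Therefore $w(v)$ has the law of $w(x_\perp)/\|x_\perp\|=O_P(\sqrt p/n)$. ∎

### 3.3 Limiting Distribution and Coverage

**Theorem 3.2.** *Suppose Assumption 1 holds, and let $v$ be any sequence of unit vectors. There are standard normal variables $N_n$, independent of the data, such that*
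$$
\sup_{\theta\in Q(z)}\Big|\frac{\sqrt n\,v^T(\theta-\theta^*)}{\sigma_v}-\xi_n-\Delta_n-N_n\Big|=o_P(1+|\Delta_n|). \tag{4}
$$

The proof is in the supplement. Because (4) is uniform over the polytope, it covers all inverse functions at once.

**Corollary 3.1.** *Suppose Assumption 1 holds. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The following hold for every sequence of inverse functions.*

*(a) Uniformly over unit vectors $v$, the EFI interval for $v^T\theta^*$ has coverage*
$$
\Phi(z_\alpha-\Delta_n)-\Phi(-z_\alpha-\Delta_n)+o(1). \tag{5}
$$
*The EFD is valid for $v^T\theta$ if and only if $v^T\theta^*\,p/\sqrt n\to0$.*

*(b) For every $\varepsilon>0$, the number of coordinates whose coverage differs from $1-\alpha$ by more than $\varepsilon$ is $O(p^2/n)$.*

*(c) Suppose $p^2/n\to\infty$. For every $\varepsilon>0$ there are $c>0$ and a sequence $\theta^*$ such that, for large $n$, at least $\lfloor cp^2/n\rfloor$ coordinates have coverage below $\varepsilon$.*

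**Proof.** Let $H_n$ be the fiducial distribution function of $v^T\theta$. By passing to subsequences, assume that $\Delta_n$ converges in $[-\infty,\infty]$. If the limit is finite, (4) shows that $H_n(v^T\theta^*)$ and the left limit of $H_n$ at that point both equal $\Phi(-\xi_n-\Delta_n)+o_P(1)$. If the limit is $+\infty$ or $-\infty$, both tend in probability to $0$ or $1$, respectively. This proves (a) along any sequence $v$, and hence uniformly.

The values of $\Delta_n^2$ for the $p$ coordinate vectors sum to at most $m_0B^2\gamma^2p^2/n$. Together with (5), this gives (b).

For (c), let $\theta^*$ have $\lfloor cp^2/n\rfloor$ equal nonzero entries. Each has $|\Delta_n|\ge B\gamma\sqrt{m_2/c}$, so it suffices to take $c$ small. ∎

**Example 1.** Let $\theta^*=(1,0,\dots,0)^T$. Then $m_0\approx0.207$, $m_2\approx0.144$, and $\Delta_n\approx0.40\,p/\sqrt n$ for the first coefficient. By (5), its 95% EFI interval has limiting coverage about $0.49$ when $p\sim5\sqrt n$, and about $0.02$ when $p\sim10\sqrt n$. The limit is zero when $p\sim n^\zeta$ with $1/2<\zeta<1$. This disproves the conjecture.

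**Remark 1.** The MLE satisfies (4) with $N_n$ removed. A draw from the flat-prior posterior satisfies it with $2\Delta_n$ in place of $\Delta_n$. Both statements are verified at the end of §3 of the supplement. The $p$ added observations in (3) therefore remove exactly half of the posterior bias, and what remains is the bias of the MLE.

**Remark 2.** Dempster's conservative interval uses the lower quantile of $\min_Qv^T\theta$ and the upper quantile of $\max_Qv^T\theta$. By (4), it also has coverage (5). Formulas (4) and (5) extend to $N(0,\Sigma)$ covariates with nonsingular $\Sigma$ through the change of parameter $\theta\mapsto\Sigma^{1/2}\theta$.

## 4 Limits on Further Improvement

### 4.1 Automated Inference for Smooth Functionals

One might hope to pass the $\sqrt n$ barrier with a different data-generating equation, a positive temperature, or a penalized network. None of these can work for all smooth functionals. Call $b:\mathbb R^p\to\mathbb R$ *regular* if it is twice continuously differentiable, $\|\nabla b(\theta^*)\|=1$, and $\sup_\theta\|\nabla^2b(\theta)\|\le1$ in operator norm.

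**Theorem 4.1.** *Suppose Assumption 1 holds.*

*(a) If $p^2/n\to0$, the EFD is valid for every sequence of regular functionals and inverse functions.*

*(b) There is $c=c(\gamma)>0$ with the following property. For any data-dependent distributions $\mu_n$, there are parameters $\theta^*$ of norm $\gamma$ and regular functionals $b(\theta)=\frac12\|\theta-\theta^\circ\|^2$ such that*
$$
\mathbb E\,\mu_n\{\theta:b(\theta)\le b(\theta^*)\}\le\Phi(-cp/\sqrt n)+o(1).
$$
*Hence $\mu_n$ is not valid for $b$ unless $p^2/n\to0$. If $p^2/n\to\infty$, its intervals for $b(\theta^*)$ have coverage tending to zero.*

**Proof.** (a) Lemma 3.1, Lemma S3(b) and Theorem 3.1 give $\|G-\theta^*\|^2=O_P(p/n)=o_P(n^{-1/2})$. Thus $b(G)-b(\theta^*)=v^T(G-\theta^*)+o_P(n^{-1/2})$ with $v=\nabla b(\theta^*)$. Apply Theorem 3.2.

(b) Let $\tilde\theta$ be a draw from $\mu_n$, and put $r=\sqrt{p/n}$. Fix $\theta_0$ of norm $\gamma$. If $\|\theta-\theta_0\|\le r$, the $\chi^2$-divergence between the laws of one observation is
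$$
\mathbb E\frac{\{F(x^T\theta)-F(x^T\theta_0)\}^2}{f(x^T\theta_0)}\le C_1r^2
$$
for some $C_1=C_1(\gamma)$, because $f(s)\ge e^{-|s|}/4$. By Cauchy–Schwarz, $\mathbb P_\theta(E)^2\le e^{C_1p}\,\mathbb P_{\theta_0}(E)$ for every event $E$ determined by the data and $\tilde\theta$.

Take a maximal packing of the ball of radius $r/2$ in $\theta_0^\perp$ with pairwise distances above $4cr$, and lift it to the sphere of radius $\gamma$. This gives at least $(8c)^{-(p-1)}$ points $\theta_k$ within distance $r$ of $\theta_0$, with the same separation. Choose $c$ so that their number is at least $e^{(C_1+1)p}$.

The events $E_k=\{\|\tilde\theta-\theta_k\|\le2cr\}$ are disjoint. One of them therefore has $\mathbb P_{\theta_0}(E_k)\le e^{-(C_1+1)p}$, and hence $\mathbb P_{\theta_k}(E_k)\le e^{-p/2}$. Set $\theta^*=\theta_k$ and $\delta=\tilde\theta-\theta^*$.

Now put $\theta^\circ=\theta^*+s$, with $s$ uniform on the unit sphere and independent of $\delta$. Then $b(\tilde\theta)\le b(\theta^*)$ if and only if $s^T\delta\ge\|\delta\|^2/2$. This event has probability at most
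$$
e^{-p/2}+\mathbb P(s_1\ge cr)=\Phi(-cp/\sqrt n)+o(1).
$$
Some fixed $s$ satisfies the same bound. ∎

Part (b) applies to every posterior distribution and to the output of the EFI-DNN algorithm of [1] under any tuning. It does not exclude procedures designed for one functional chosen in advance.

### 4.2 Null Coefficients in Proportional Dimensions

Under Assumption 1, every inverse function gives valid inference for a null coefficient, by Corollary 3.1. The next theorem shows that this does not extend to any linear range of dimensions.

**Theorem 4.2.** *Let the covariates be standard Gaussian and $\theta^*=(\gamma,0,\dots,0)^T$. For every $\kappa>0$ and $n\geq2/\kappa$, there are an integer $p\in[\kappa n,2\kappa n]$ and two inverse functions whose EFDs $\mu_n^-$ and $\mu_n^+$ satisfy*
$$
\mathbb E\,\mu_n^-\{\theta_p\le0\}-\mathbb E\,\mu_n^+\{\theta_p\le0\}\ge4^{-1/\kappa}.
$$
*In particular, they are not both valid for $\theta_p$.*

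**Proof.** Let $\pi_k$ be the value of $\Pi_n(\mathcal Z_n)$ when only the first $k$ covariates are used. Then $e^{\ell(\theta^*)}\le\pi_1\le\pi_2\le\dots\le1$. The entropy of a binary response is at most $\log2$, so $-\mathbb E\ell(\theta^*)\le n\log2$. Therefore
$$
\sum_{k\ge2}\mathbb E\log(\pi_k/\pi_{k-1})\le n\log2 .
$$
There are at least $\kappa n/2$ integers in $[\kappa n,2\kappa n]$. For one of them, $\mathbb E\log(\pi_p/\pi_{p-1})\le(\log4)/\kappa$. Jensen's inequality gives $\mathbb E(\pi_{p-1}/\pi_p)\ge4^{-1/\kappa}$.

The ratio $\pi_{p-1}/\pi_p$ is the fiducial probability that $Q(z)$ meets the hyperplane $\theta_p=0$. The set of such $z$ is convex, so almost every one of them is an interior point of that set. For these $z$, some point of the hyperplane satisfies all constraints strictly, and $Q(z)$ has points on both sides. Let one inverse function choose $\theta_p\le0$ whenever possible, and let the other choose $\theta_p>0$ whenever possible. ∎

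## 5 Discussion

For logistic regression with Gaussian covariates, the two dimension conditions answer different questions. The condition $p/n\to0$ ensures that the imputed errors determine a null coefficient to within a negligible fraction of its standard error. The condition $p^2/n\to0$ is needed for the fiducial distribution to be correctly centered at a coefficient of constant size. Consistency of the inverse function therefore does not imply correct coverage.

Our proofs use the independence and rotational symmetry of Gaussian covariates, and the model has no intercept. Section 3 concerns the EFD that the EFI-DNN algorithm targets, and only Theorem 4.1(b) covers the algorithm's output at a positive temperature. We have not determined the limiting EFD for other designs or for $p$ proportional to $n$.

---

# Appendix: Supplement

Section §1 analyzes the mixture components in (3), uniformly in $S$. Section §2 analyzes the mixing weights. Section §3 proves Theorem 3.2.

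Assumption 1 holds throughout, and $n$ is large. The constants $c,C>0$ depend only on $\gamma$ and may change between occurrences. Matrix norms are operator norms. The standard concentration inequalities used below can be found in [15].

## §1 The Mixture Components

Write $a_i=t_iu+g_i$ with $g_i\perp u$, and put $\eta_i=\gamma t_i$ and $q_i=1-F(\eta_i)$. Then $t_i$ has density $2F(\gamma t)\phi(t)$, and $g_i$ is an independent standard Gaussian vector in $u^\perp$.

We have $\mathbb Ek(t_i)=\mathbb Ek(N)$ for even $k$, and $\mathbb E[q_ik(t_i)]=2\mathbb E[f(\gamma N)k(N)]$ for general $k$. In particular,
$$
\mathbb Eq_i=2m_0,\qquad \mathbb Eq_i^2=m_0,\qquad \mathbb E[q_it_i]=\mathbb E[q_it_if(\eta_i)]=0. \tag{S1}
$$
Put $\beta=B\gamma m_2=(m_0-m_2)/(2\gamma m_0)$. Gaussian integration by parts and the identity $fF=(f-f')/2$ give
$$
\mathbb E[Nf'(\gamma N)]=-2\beta m_0,\qquad \mathbb E[NF(\gamma N)f(\gamma N)]=\beta m_0. \tag{S2}
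$$
Define
$$
W=\nabla\ell(\theta^*)=\sum_iq_ia_i,\qquad V=\sum_it_if(\eta_i)a_i-nm_2u,\qquad M=\mathbb E[t_1f'(\eta_1)a_1a_1^T].
$$
By (S2), $M$ acts as $-2\beta m_0$ on $u^\perp$. It has $u$ as an eigenvector, and $\|M\|\le C$.

Let $\epsilon_n=(p/n)^{1/4}+p^{-1/4}$, and let $\mathcal E_n$ be the event on which the following hold.

- **(E1)** $\|n^{-1}\sum_ik(t_i)a_ia_i^T-\mathbb E[k(t_1)a_1a_1^T]\|\le\epsilon_n$ for $k(t)=1$, $f(\gamma t)$ and $tf'(\gamma t)$.
- **(E2)** $\|A_L\|^2\le\epsilon_nn$ for every index set $L$ with $|L|\le\sqrt{np}$.
- **(E3)** $|u^TW|+|u^TV|\le\epsilon_n\sqrt{np}$, $\ \big|\|W\|^2-m_0np\big|+|V^TW|\le\epsilon_nnp$, and $\|V\|^2\le np$.

This event is invariant under orthogonal maps fixing $u$.

**Lemma S1.** $\mathbb P(\mathcal E_n^c)\le Ce^{-c\epsilon_n^2p}$.

**Proof.** The functions $k$ are bounded. Bernstein's inequality and a $1/4$-net of the sphere bound the failure probability of (E1) by $C9^pe^{-cn\epsilon_n^2}$. This suffices because $n\epsilon_n^2/p\to\infty$.

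For (E2), $\|A_L\|$ is the norm of a standard Gaussian matrix, so it exceeds $\sqrt{|L|}+\sqrt p+s$ with probability at most $e^{-s^2/2}$. Take $s=\sqrt{\epsilon_nn}/2$ and use $\log\binom n{\lfloor\sqrt{np}\rfloor}=o(\epsilon_nn)$.

For (E3), $u^TW$ and $u^TV$ are sums of $n$ centered sub-Gaussian variables, which gives the first bound. Given the $t_i$, the coordinates of $(W,V)$ in $u^\perp$ are $p-1$ i.i.d. centered Gaussian pairs. Their covariance is $n$ times the empirical second-moment matrix of the bounded pairs $(q_i,t_if(\eta_i))$. That matrix is within $\epsilon_n/10$ of its mean except with probability $Ce^{-cn\epsilon_n^2}$. Now apply Bernstein's inequality to the squares and products of the Gaussian coordinates, using (S1) and $\mathbb Et_i^2f(\eta_i)^2\le1/16$. ∎

In the next two lemmas, all $o(\cdot)$ bounds are deterministic and hold on $\mathcal E_n$, uniformly over $|S|\le p$. Define
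$$
\tau_S=\sum_{i\in S}t_iF(\eta_i),\qquad R_S(\delta)=\nabla\ell_S(\theta^*+\delta)-W+n\mathcal I\delta,
$$
$$
r_S(\delta)=u^TR_S(\delta)+V^T\delta+\frac n2\delta^TM\delta+\tau_S .
$$

**Lemma S2.** *Fix $K\geq1$ and let $\rho=K\sqrt{p/n}$. On $\mathcal E_n$,*
$$
\sup_{\|\delta\|\le\rho}\|R_S(\delta)\|=o(\sqrt{np}),\qquad \sup_{\|\delta\|\le\rho}|r_S(\delta)|=o(p).
$$
*For $\|\delta\|>\rho$, we have $\|R_S(\delta)\|\le Cn\|\delta\|$ and $|r_S(\delta)|\le Cn\|\delta\|^2$.*

**Proof.** Put $h_i=a_i^T\delta$. Let $D_j(\eta,h)$ be $F(\eta+h)$ minus its Taylor polynomial of degree $j$ at $\eta$. Direct calculation gives
$$
R_S=-\sum_ia_iD_1(\eta_i,h_i)-\Big\{\sum_if(\eta_i)a_ia_i^T-n\mathcal I\Big\}\delta-\sum_{i\in S}a_iF(\eta_i+h_i),
$$
$$
r_S=-\sum_it_iD_2(\eta_i,h_i)-\frac12\delta^T\Big\{\sum_it_if'(\eta_i)a_ia_i^T-nM\Big\}\delta-\sum_{i\in S}t_iD_0(\eta_i,h_i).
$$
The functions $f$, $|f'|$ and $|f''|$ are bounded by $e^{-|\eta|}$. Separating the cases $|\eta|\le2|h|$ and $|\eta|>2|h|$ gives $(1+|\eta|)|D_0|\le C|h|$. Using this for $|h|>1$ and Taylor's theorem for $|h|\le1$, we get
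$$
D_1^2+(1+|\eta|)|D_2|\le Ch^2\min(1,|h|).
$$
Let $\Xi=\sum_ih_i^2\min(1,|h_i|)$. By (E1), (E2) and Cauchy–Schwarz,
$$
\|R_S\|\le C\sqrt{n\Xi}+\epsilon_nn\|\delta\|+\sqrt{\epsilon_nnp},\qquad |r_S|\le C\Xi+\epsilon_nn\|\delta\|^2+C\sqrt{\epsilon_nnp}\,\|\delta\| .
$$
The bounds outside the ball follow from $\Xi\le\sum_ih_i^2\le2n\|\delta\|^2$.

Inside the ball it remains to show $\Xi=o(p)$. Let $L$ index the $\lfloor\sqrt{np}\rfloor$ largest values of $|h_i|$. By (E2), these contribute at most $\epsilon_nK^2p$. For $i\notin L$ we have $h_i^2\le2K^2p/|L|=o(1)$, so the other terms contribute $o(p)$. ∎

Let $\nu_S$ be the probability law of $\delta$ with density proportional to $e^{\ell_S(\theta^*+\delta)}$. Put $\Lambda_n=\frac p2\log\{2\pi e/(nm_0)\}$.

**Lemma S3.** *There is $K=K(\gamma)$ such that the following hold on $\mathcal E_n$.*

*(a) The data are not separable, and $\int e^{\ell_S(\theta)}d\theta=e^{\ell(\theta^*)+\Lambda_n+o(p)}\prod_{i\in S}q_i$.*

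*(b) $\int_{\|\delta\|>\rho}(\|\delta\|/\rho)^2\,d\nu_S\le e^{-p}$.*

*(c) $\int\|R_S\|^2\,d\nu_S=o(np)$ and $\int|u^TR_S-2\beta p+\tau_S|\,d\nu_S=o(p)$.*

**Proof.** Integrating the first bound of Lemma S2 gives
$$
\ell_S(\theta^*+\delta)-\ell_S(\theta^*)=W^T\delta-\frac n2\delta^T\mathcal I\delta+o(p),\qquad\|\delta\|\le\rho. \tag{S3}
$$
By (E3), $W^T\mathcal I^{-1}W=(1+o(1))np$. So the exponential of the quadratic in (S3) has integral $e^{\Lambda_n+o(p)}$ over $\mathbb R^p$. After normalization it is the density of $\Gamma=N(\mathcal I^{-1}W/n,\mathcal I^{-1}/n)$, which satisfies
$$
\int n\|\delta\|^2\,d\Gamma=2p/m_0+o(p),\qquad\int n(u^T\delta)^2\,d\Gamma=o(p). \tag{S4}
$$
For large $K$, Markov's inequality shows that $\Gamma$ gives the ball mass at least $1/2$. The integral of $e^{\ell_S-\ell_S(\theta^*)}$ over the ball is therefore $e^{\Lambda_n+o(p)}$.

For large $K$, (S3) is at most $-m_2K^2p/4$ on the sphere $\|\delta\|=\rho$. By concavity, its left side is at most $-m_2K^2ps/4$ when $\|\delta\|=s\rho$ with $s\ge1$. For $S=\emptyset$, this rules out separability. The ball has volume at most $K^pe^{\Lambda_n}$, so
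$$
\int_{\|\delta\|>\rho}\frac{\|\delta\|^2}{\rho^2}e^{\ell_S(\theta^*+\delta)-\ell_S(\theta^*)}d\delta\le K^pe^{\Lambda_n}\,p\int_1^\infty s^{p+1}e^{-m_2K^2ps/4}ds\le e^{\Lambda_n-2p}
$$
for large $K$. This proves (a) and (b).

Lemma S2 and (b) give $\int\|R_S\|^2d\nu_S=o(np)$ and $\int|r_S|\,d\nu_S=o(p)$. For a Gaussian law $\Gamma$ whose precision matrix is at least $\lambda I_p$, the logarithmic Sobolev and transportation inequalities [16, 17] give
$$
\mathbb W_2^2(\nu,\Gamma)\le\frac2\lambda\mathrm{KL}(\nu\|\Gamma)\le\frac1{\lambda^2}\int\Big\|\nabla\log\frac{d\nu}{d\Gamma}\Big\|^2d\nu ,
$$
where $\mathbb W_k$ denotes the $k$-Wasserstein distance. Here $\lambda=nm_2$ and $\nabla\log(d\nu_S/d\Gamma)=R_S$. Thus $\mathbb W_2(\nu_S,\Gamma)=o(\sqrt{p/n})$.

Under $\Gamma$, the variable $V^T\delta$ has mean $o(p)$ by (E3), and $-\frac n2\delta^TM\delta$ has mean $2\beta p+o(p)$ by (S4). Both have variance $O(p)$. An optimal coupling and Cauchy–Schwarz now give
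$$
\int\Big\{|V^T\delta|+\Big|\frac n2\delta^TM\delta+2\beta p\Big|\Big\}d\nu_S=o(p).
$$
With the bound on $r_S$, this proves (c). ∎

We fix this $K$ from now on.

## §2 The Active Constraints

**Lemma S4.** *For $c=u$ and $c=-u$, we have $1_{\mathcal E_n}E^*|\tau_{S_c}-\beta p|=o_P(p+\sqrt n)$.*

**Proof.** If $p<n^{1/3}$, the claim follows from $|\tau_S|\le p\max_i|t_i|=O_P(p\sqrt{\log n})$. By passing to subsequences, we may assume $p\ge n^{1/3}$.

We will bound the total weight of atypical active sets from above, and the total weight of all active sets from below. The lower bound combines a second-moment estimate with concentration, a device used by Frieze [18].

*Step 1: the weights.* For $|S|=p$, let $g_S$ be the $p\times(p-1)$ matrix with rows $g_i$, written in an orthonormal basis of $u^\perp$. Let $\lambda_S$ be its cofactor vector. Then
$$
g_S^T\lambda_S=0,\qquad|\det A_S|=|t_S^T\lambda_S|,\qquad\|\lambda_S\|^2=\det(g_S^Tg_S).
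$$
Let $\mathcal C_S$ be the event that all entries of $\lambda_S$ have the same sign. Almost surely, $\operatorname{cone}(a_i:i\in S)$ contains exactly one of $\pm u$ on $\mathcal C_S$, and neither otherwise. Define
$$
\omega_S=|t_S^T\lambda_S|\,1_{\mathcal C_S}\prod_{i\in S}q_i,\qquad J=\sum_{|S|=p}\omega_S .
$$
Add the formulas (3) for $u$ and $-u$, and apply Lemma S3(a). On $\mathcal E_n$, this gives
$$
\Pi_n(\mathcal Z_n)=Je^{\ell(\theta^*)+\Lambda_n+o(p)},\qquad P_n^*(S_{\pm u}=S)\le e^{o(p)}\omega_S/J. \tag{S5}
$$

*Step 2: two moments of $J$.* Let $q_+=\sum_iq_i$. Call $t=(t_1,\dots,t_n)$ *typical* if $|q_+-2m_0n|\le\sqrt n\log n$ and $n^{-2}\le|t_i|\le n$ for all $i$. This has probability tending to one. Condition on a typical $t$.

The vector $\lambda_S$ is spherically symmetric. Its squared norm is distributed as a product of independent variables $\chi_2^2,\dots,\chi_p^2$. Since $\operatorname{Var}\chi_j\le1$,
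$$
\mathbb E\|\lambda_S\|^2=p!,\qquad\mathbb E\|\lambda_S\|\ge\sqrt{(p-1)!}.
$$
With $Y\sim N(0,I_p)$ indexed by $S$, homogeneity gives
$$
\mathbb E\big[|t_S^T\lambda_S|1_{\mathcal C_S}\mid t\big]=2^{1-p}\frac{\mathbb E\|\lambda_S\|}{\mathbb E\|Y\|}\,\mathbb E_Y\Big|\sum_{i\in S}t_i|Y_i|\Big| .
$$
The last expectation is at most $n^2$. Conditioning on all but one $Y_i$ shows that it is at least $cn^{-2}$. Hence
$$
n^{-C}2^{-p}\sqrt{p!}\le\mathbb E\big[|t_S^T\lambda_S|1_{\mathcal C_S}\mid t\big]\le n^C2^{-p}\sqrt{p!}. \tag{S6}
$$

Changing the signs of the $g_i$ preserves their law and the norms $\|\lambda_S\|$. Exactly two sign patterns on $S$ make $\mathcal C_S$ occur. So at most four patterns on $S\cup S'$ make both $\mathcal C_S$ and $\mathcal C_{S'}$ occur. By Cauchy–Schwarz,
$$
\mathbb E[\omega_S\omega_{S'}\mid t]\le n^C\,4^{-p}\,p!\;2^{|S\cap S'|}\prod_{i\in S}q_i\prod_{i\in S'}q_i. \tag{S7}
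$$
Because $0\le q_i\le1$, we also have
$$
\frac{(q_+-p)^p}{p!}\le\sum_{S'}\prod_{i\in S'}q_i\le\sum_{S'}2^{|S\cap S'|}\prod_{i\in S'}q_i\le\frac{(q_++p)^p}{p!}.
$$
For typical $t$, $(q_+\pm p)^p=(2m_0n)^p\exp\{O(p^2/n+\log^2n)\}$.

Put $J_0=(m_0n)^p/\sqrt{p!}$. Then (S6) and (S7) give $\mathbb E[J\mid t]\ge J_0e^{-O(p^2/n+\log^2n)}$ and $\mathbb E[J^2\mid t]\le J_0^2e^{O(p^2/n+\log^2n)}$. By the Paley–Zygmund inequality,
$$
\mathbb P(J\ge J_0e^{-s_n}\mid t)\ge e^{-s_n},\qquad s_n=C(p^2/n+\log^2n)=o(\epsilon_n^2p). \tag{S8}
$$

*Step 3: concentration.* Define
$$
\Psi=\log\Pi_n\{Q(z)\text{ contains a point with }\|\theta-\theta^*\|\le\rho\}-\ell(\theta^*)-\Lambda_n .
$$
By Lemma S3(b), the probability here lies between $(1-e^{-p})\Pi_n(\mathcal Z_n)$ and $\Pi_n(\mathcal Z_n)$ on $\mathcal E_n$. So (S5) gives
$$
\Psi=\log J+o(p)\quad\text{on }\mathcal E_n. \tag{S9}
$$

Fix $t$, which also fixes $\ell(\theta^*)$, and replace the $g_i$ by vectors $g_i'\perp u$. For $\theta$ in the ball, this changes $a_i^T\theta$ by at most $\rho\|g_i-g_i'\|$. Lowering each $\zeta_i$ by this amount keeps such a $\theta$ feasible. Since $|(\log f)'|\le1$, the translation lowers the log-probability of any set by at most
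$$
\rho\sum_i\|g_i-g_i'\|\le K\sqrt p\,\Big(\sum_i\|g_i-g_i'\|^2\Big)^{1/2}.
$$
Thus $\Psi$ is a $K\sqrt p$-Lipschitz function of the Gaussian array $(g_i)$. Gaussian concentration gives
$$
\mathbb P\big(|\Psi-\mathbb E[\Psi\mid t]|\ge s\mid t\big)\le2e^{-s^2/(2K^2p)}. \tag{S10}
$$

By Lemma S1 and Markov's inequality, with probability tending to one $t$ is typical and satisfies $\mathbb P(\mathcal E_n^c\mid t)\le e^{-s_n}/2$. For such $t$, (S8) and (S9) give
$$
\mathbb P(\Psi\ge\log J_0-o(p)\mid t)\ge e^{-s_n}/2 .
$$
Since $\sqrt{ps_n}=o(p)$, comparison with (S10) forces $\mathbb E[\Psi\mid t]\ge\log J_0-o(p)$. A second use of (S10), followed by (S9), yields
$$
J\ge J_0e^{-o(p)}\quad\text{with probability tending to one}. \tag{S11}
$$

*Step 4: atypical active sets.* Fix $\varepsilon>0$ and let $\mathcal A=\{S:|S|=p,\ |\tau_S-\beta p|>\varepsilon p\}$. Weighting the law of $t_i$ by $q_i/(2m_0)$ gives the density $f(\gamma t)\phi(t)/m_0$. Under this density, $tF(\gamma t)$ is sub-Gaussian, and its mean is $\beta$ by (S2). Therefore
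$$
\mathbb E\sum_{S\in\mathcal A}\prod_{i\in S}q_i\le2\binom np(2m_0)^pe^{-c\varepsilon^2p}.
$$
With (S6), this gives
$$
\mathbb E\Big[1\{t\text{ typical}\}\sum_{S\in\mathcal A}\omega_S\Big]\le n^CJ_0e^{-c\varepsilon^2p}.
$$
Markov's inequality, (S5) and (S11) show that $P_n^*(S_{\pm u}\in\mathcal A)\le e^{-c\varepsilon^2p/2}$ with probability tending to one. For typical $t$ we have $|\tau_S|\le n^2$. Hence $E^*|\tau_{S_{\pm u}}-\beta p|\le\varepsilon p+o_P(1)$, and $\varepsilon$ was arbitrary. ∎

## §3 Proof of Theorem 3.2

Work on $\mathcal E_n$. For $c=\pm u$, put $\delta=T_c-\theta^*$ and $R=R_{S_c}(\delta)$. By (3), the law of $\delta$ given $S_c=S$ is $\nu_S$. Lemmas S3(c) and S4 give
$$
E^*\|R\|=o(\sqrt{np}),\qquad E^*|u^TR-\beta p|=o_P(p+\sqrt n).
$$
Write $v=v_\perp+(v^Tu)u$. The law of $1_{\mathcal E_n}R$ is invariant under orthogonal maps fixing $u$, a symmetry used for the MLE in [7]. Therefore
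$$
\mathbb E[1_{\mathcal E_n}|v_\perp^TR|]\le(p-1)^{-1/2}\,\mathbb E[1_{\mathcal E_n}\|R\|]=o(\sqrt n).
$$
Let $d=\mathcal I^{-1}v/(\sigma_v\sqrt n)$, so that $\xi_n=d^TW$ and $\Delta_n=\beta p\,d^Tu$. Since $\mathcal I^{-1}v=v_\perp/m_0+(v^Tu)u/m_2$, the preceding bounds give
$$
E^*|d^T(R-\beta pu)|=o_P(1+|\Delta_n|). \tag{S12}
$$

Define $X_c=\sqrt n\,v^T\delta/\sigma_v-\xi_n-\Delta_n$. Its derivative in direction $d$ is $1$, and
$$
d^T\nabla\ell_{S_c}(\theta^*+\delta)=-X_c+d^T(R-\beta pu).
$$
Each density $\nu_S$ decays exponentially. Integrating by parts under $\nu_S$ and averaging over $S$ gives
$$
E^*[\varphi'(X_c)-X_c\varphi(X_c)]=-E^*[\varphi(X_c)\,d^T(R-\beta pu)]
$$
for every bounded $C^1$ function $\varphi$ with bounded derivative.

For every 1-Lipschitz $h$, Stein's equation $\varphi'(x)-x\varphi(x)=h(x)-\mathbb Eh(N)$ has such a solution with $|\varphi|\le2$ [19, Lemma 2.4]. By (S12), the law of $X_c$ given the data satisfies
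$$
\mathbb W_1\big(\mathcal L(X_c\mid\text{data}),N(0,1)\big)=o_P(1+|\Delta_n|). \tag{S13}
$$

First apply (S13) with $v=u$, for both signs of $c$. Subtracting the two conditional means gives
$$
E^*w(u)=E^*u^T(T_{-u}-T_u)=o_P(p/n+n^{-1/2}). \tag{S14}
$$
Now let $v$ be arbitrary. By Theorem 3.1 and (S14),
$$
\sqrt n\sup_{\theta\in Q(z)}|v^T(\theta-T_u)|\le\sqrt n\,w(v_\perp)+\sqrt n\,|v^Tu|\,w(u)=o_P(1+|\Delta_n|). \tag{S15}
$$

Let $H$ be the continuous distribution function of $X_u$ given the data, and set $N_n=\Phi^{-1}(H(X_u))$. Off $\mathcal E_n$, let $N_n$ be an independent standard normal variable. Then $N_n$ is standard normal given the data, so it is independent of them. This quantile coupling is optimal, so $E^*|X_u-N_n|$ equals the distance in (S13). Together with (S15), this proves (4). ∎

**Verification of Remark 1.** The flat-prior posterior of $\delta$ is $\nu_\emptyset$, and $\tau_\emptyset=0$. So the argument for (S13) applies with $2\beta$ in place of $\beta$.

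For the MLE, the proof of Lemma S3 shows that $\hat\delta=\hat\theta-\theta^*$ has norm below $\rho$ on $\mathcal E_n$. The score equation reads $n\mathcal I\hat\delta=W+R_\emptyset(\hat\delta)$. By Lemma S2, $\hat\delta=\mathcal I^{-1}W/n+o(\sqrt{p/n})$. Then (E3) gives $V^T\hat\delta=o(p)$ and $-\frac n2\hat\delta^TM\hat\delta=\beta p+o(p)$, so $u^TR_\emptyset(\hat\delta)=\beta p+o(p)$. The symmetry argument for (S12) now yields
$$
\sqrt n\,v^T\hat\delta/\sigma_v-\xi_n-\Delta_n=d^T\{R_\emptyset(\hat\delta)-\beta pu\}=o_P(1+|\Delta_n|).\qquad∎
$$
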